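# Generic identifiability of joint discrete and continuous phase-type models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phase-type distribution of order $p$ reveals at most $2p-1$ parameters of the Markov jump process behind it. We show that one additional integer can reveal all of them. In the model of Bladt and Gardner, the process starts in one of $k$ counted states, and one observes the absorption time $Y$ and the number $N$ of visits to these states. For fixed $2\le k<p$ and generic parameters, the law of $(Y,N)$ determines the representation up to relabelling the counted states and changing basis among the others. For $k=p-1$ only relabelling remains. For almost all parameters, the law of the total loss $NY$ is enough. If all $p\ge3$ states are counted, uniqueness fails: on an open set of parameters, at least $2^{p(p-1)/4}$ processes share one law. We also treat a class of prescribed transition graphs. Finally, we prove that generic MPH$^*$ representations with at least three phases and three rewards are unique in their order up to relabelling, time change and time reversal.

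## 1. Introduction

Phase-type distributions are popular because they are flexible and because their hidden states invite interpretation, for instance as stages of a disease or of an insurance claim. Such interpretations are hard to justify. A representation of order $p$ has $p^2+p-1$ parameters, while its law depends on only $2p-1$; see O'Cinneide (1989) on the resulting non-uniqueness. One remedy is to allow few transitions, as in Radulescu et al. (2023). Another is to observe a whole sequence of event times, whose law determines a minimal representation up to similarity (Rydén, 1996; Telek and Horváth, 2007).

Bladt and Gardner (2022) proposed a model between these extremes. Together with the absorption time $Y$, they record the number $N$ of visits to a set of counted states, but not the times of the visits. They prove denseness, derive an EM algorithm and interpret the states fitted to insurance data. Whether the joint law determines those states was not addressed. The closest work known to us is on inverse counting statistics (Bruderer et al., 2014; Stegmann and König, 2017). There, long-run cumulants yield the characteristic polynomial of a tilted generator, which different generators may share. For the related MPH$^*$ class of Kulkarni (1989), Peralta (2026) has settled questions about the existence of representations. We know of no general uniqueness theorem for either class.

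In this paper we prove such theorems. The order, the counted set and the transition graph are fixed. The true parameter is generic, while its competitor may be any parameter of the model. Suppose that the graph is strongly connected and that the counted states can be partitioned into directed cycles. We allow starts in all counted states and exits from all states. If some state is uncounted, then $(Y,N)$ determines the law of the entire counting path. If all states are counted but some transition is forbidden, it determines the process up to relabelling and time reversal. The remaining case, the complete graph with every state counted, is a real exception for $p\ge3$. Bladt and Gardner introduced uncounted states to accommodate negative dependence, and in the unrestricted model these states also remove this ambiguity.

The proofs use two classical tools. One is the correspondence between matrix pencils and divisors on their spectral curves (Vinnikov, 1989; Beauville, 1990), which here resembles zero flipping in phase retrieval. The other is the Darboux or Bäcklund transformation (see Kuznetsov and Vanhaecke, 2002). They leave exponentially many candidate representations. The main step is to exclude these candidates. A Galois argument reduces the task to a single exchange of two zeros, which the transition graph then rules out.

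Section 2 fixes notation and states the results we quote. Section 3 proves the identifiability theorems. Section 4 treats total losses, small claim counts and maximum likelihood, and Section 5 concludes.

## 2. Preliminaries on the joint model

We write $e$ for a column of ones, $e_i$ for the unit vectors, $\Delta(w)$ for the diagonal matrix with diagonal $w$, $\operatorname{adj}$ for the adjugate, and $[X,X']=XX'-X'X$.

### 2.1. Representations and transition graphs

Consider a Markov jump process with transient states $1,\dots,p$, sub-intensity matrix $T$ and exit vector $t=-Te$. The states in $E^+=\{1,\dots,k\}$ are *counted*. The other $q=p-k$ states form $E^0$, and superscripts $+$ and $0$ indicate blocks. The initial distribution is $\alpha=(\alpha^+,0)$. Let $Y$ be the absorption time and $N$ the number of visits to $E^+$.

Let $A$ be the off-diagonal part of $T^{++}$, let $T_D=T^{++}-A$, and put

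$$
D_0=\begin{pmatrix}T_D&T^{+0}\\0&T^{00}\end{pmatrix},\qquad
D_1=\begin{pmatrix}A&0\\T^{0+}&0\end{pmatrix}.\tag{1}
$$

The *counting path* consists of $N$ and the $N$ durations into which the entries to counted states cut $[0,Y]$. Its density is

$$
\alpha\exp(D_0y_1)D_1\exp(D_0y_2)\cdots D_1\exp(D_0y_n)\,t .\tag{2}
$$

With $M(s,z)=sI-D_0-zD_1$, it follows that

$$
H(s,z):=\mathbb E\big(\exp(-sY)z^{N-1}\big)=\alpha M^{-1}t=\frac PQ,
\qquad P=\alpha\operatorname{adj}(M)t,\quad Q=\det M.\tag{3}
$$

For a loopless directed graph $G$ on $\{1,\dots,p\}$, let $\Theta(G)$ be the set of representations with $t_{ij}=0$ whenever $i\ne j$ and $(i,j)$ is not an edge. No zeros are imposed on $\alpha^+$ or $t$. For the complete graph we write $\Theta$.

We call $G$ **admissible** if it is strongly connected and $E^+$ is a disjoint union of vertex sets of directed cycles. This forces $k\ge2$. The complete graph is admissible for every $k\ge2$.

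The *time reversal* of $(\alpha,T)$ is $(t^\top\Delta(w),\,\Delta(w)^{-1}T^\top\Delta(w))$, where $w=\alpha(-T)^{-1}$ is assumed positive.

### 2.2. Systems

A *system* of order $p$ is any quadruple $\theta=(\alpha,D_0,D_1,t)$ of a row, two square matrices and a column, over an algebraically closed field of characteristic zero. We define $M,P,Q,H$ by (3), and identify a representation with its system (1).

The systems $(\alpha S^{-1},SD_0S^{-1},SD_1S^{-1},St)$ are *similar* to $\theta$. By (2), similar representations have the same counting path law. A similarity between representations satisfies $Se=e$, because $e=-T^{-1}t$. The *transpose* $\theta^\top=(t^\top,D_0^\top,D_1^\top,\alpha^\top)$ has the same $P$ and $Q$ as $\theta$. For $k=p$ it is diagonally similar to the time reversal.

Let $K$ have columns $D_0^jt$ and let $O$ have rows $\alpha D_0^j$, for $0\le j<p$. Put

$$W=OD_1K.$$

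Similarity preserves $W$, and transposition replaces it by $W^\top$. The numbers $\alpha D_0^jt$ are the coefficients of $H(s,0)$ at infinity. If $P(s,0)$ and $Q(s,0)$ are coprime, then the Hankel matrix $OK$ is invertible and $\theta$ is similar to

$$
\big(\alpha K,\ (OK)^{-1}OD_0K,\ (OK)^{-1}W,\ e_1\big).\tag{4}
$$

In that case $H$ and $W$ determine $\theta$ up to similarity. Also $H$ determines $P$ and $Q$, since $Q$ is monic of degree $p$ in $s$.

### 2.3. Generic parameters

A property is *generic* if it holds outside the zero set of a nonzero polynomial in the free parameters. A constructible property is generic as soon as it holds when these parameters are indeterminates.

Let $V(G)$ be the complex vector space of triples $(\alpha^+,T,t)$ with the zero pattern of $G$, without the constraints $\alpha e=1$ and $t=-Te$. Diagonal similarity and rescaling of $\alpha$ restore these constraints at a generic point. Hence a generic property on $V(G)$ that is invariant under these operations is generic on $\Theta(G)$.

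We quote three results, all in characteristic zero.

**(F)** If $G$ is strongly connected, then the matrix with independent indeterminates on the diagonal and at the edges of $G$, and zeros elsewhere, has irreducible determinant (Frobenius; see Brualdi and Ryser, 1991, Section 9.2).

**(B)** Consider a morphism from a reduced variety to projective space. The scheme-theoretic preimage of a generic hyperplane is smooth wherever the variety is smooth. It is irreducible if the variety is irreducible and the image has dimension at least two (Bertini; see Jouanolou, 1983, Theorem 6.3).

**(U)** Consider an irreducible curve in $\mathbb P^{p-1}$, $p\ge3$, over an algebraically closed field $\mathbb K$, contained in no hyperplane. Its intersection points with the hyperplane having indeterminate coefficients $t_1,\dots,t_p$ have the full symmetric group as Galois group over $\mathbb K(t)$ (Arbarello et al., 1985, Chapter III; Harris, 1979).

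## 3. Identifiability of joint phase-type distributions

Sections 3.1 and 3.2 describe the systems with a given transform. Section 3.3 contains the main theorem, Section 3.4 treats the exceptional graph, and Section 3.5 treats continuous rewards.

### 3.1. Common zeros of numerator and denominator

For a system $\theta$, let $\mathcal C=\{Q=0\}$ be its affine *spectral curve*, and put

$$
x=\operatorname{adj}(M)t,\qquad \xi=\alpha\operatorname{adj}(M),
$$

$$
Z=\{P=Q=0\},\qquad Z_t=\mathcal C\cap\{x=0\},\qquad Z_\alpha=\mathcal C\cap\{\xi=0\}.
$$

Near a point of $\mathcal C$ where $\operatorname{adj}M\neq0$, we can write $\operatorname{adj}M=vu$ on $\mathcal C$. Here $v$ and $u$ are nowhere vanishing right and left null vectors of $M$, and

$$
P=(\alpha v)(ut).\tag{5}
$$

Call $\theta$ *transversal* if $dP$ and $dQ$ are independent at every point of $Z$. Then $Z$ is finite and $P,Q$ are coprime. Since $dQ=\operatorname{tr}(\operatorname{adj}(M)\,dM)$, formula (5) applies near each point of $Z$, and exactly one factor vanishes there. Thus $Z$ is the disjoint union of $Z_\alpha$ and $Z_t$. The transform determines $Z$, and the question is whether it determines this partition.

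A pair $(X,w)$ is *cyclic* if $r(sI-X)^{-1}w\equiv0$ forces $r=0$. A transversal system is *regular of rank $k$* if $D_1=\left(\begin{smallmatrix}A&0\\B&0\end{smallmatrix}\right)$ with $A$ invertible of order $k$, and both $(A,t^+)$ and $(D_*,t_*)$ are cyclic, where

$$
D_*=D_0^{00}-BA^{-1}D_0^{+0},\qquad t_*=t^0-BA^{-1}t^+ .
$$

For $k=p$ the second pair is absent.

**Lemma 1.** *Let $\theta$ be regular of rank $k$. Let $\tilde\theta$ have the same $P$ and $Q$, with $\operatorname{rank}\tilde D_1\le k$ and $Z_t(\theta)\subseteq Z_t(\tilde\theta)$. Then $\tilde\theta$ is similar to $\theta$.*

*Proof.* By transversality, the polynomial ring modulo $(P,Q)$ is a finite product of fields. Every ideal containing $(P,Q)$ is therefore radical. In particular $(Q,x_1,\dots,x_p)$ is the ideal of $Z_t(\theta)$, so it contains the entries of $\tilde x$.

The identity $Mx=Qt$ gives $sx\equiv(D_0+zD_1)x$ modulo $Q$. Hence $\tilde x\equiv S(z)x$ for a matrix $S$ of polynomials in $z$ alone. Both sides have degree less than $p$ in $s$, so $\tilde x=S(z)x$.

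Suppose that a row of $S$ has leading term $rz^n$ with $n\ge1$. The entries of $x$ and $\tilde x$ have total degree at most $p-1$, and degree at most $k$ in $z$. Dividing the first $k$ columns of $M$ by $z$ and setting $1/z=0$ shows that the coefficient of $z^k$ in $x$ is

$$
\det(-A)\begin{pmatrix}0\\ \operatorname{adj}(sI-D_*)\,t_*\end{pmatrix}.
$$

Comparing coefficients of $z^{n+k}$ gives $r^0=0$. Comparing terms of total degree $n+p-1$ gives $r\operatorname{adj}(sI-zD_1)t=0$, and hence $r^+(sI-zA)^{-1}t^+=0$. Thus $r=0$, a contradiction. So $S$ is constant.

The coefficient of $s^{p-1}$ gives $\tilde t=St$. Consequently

$$(\tilde MS-SM)x=0,\qquad(\tilde\alpha S-\alpha)x=0,$$

and neither factor in parentheses involves $s$. The entries of $x$ are linearly independent over the rational functions of $z$. Otherwise $t$ would lie in a proper invariant subspace of $D_0+zD_1$, and $P/Q$ would have a denominator of lower degree in $s$. Therefore $\tilde MS=SM$ and $\tilde\alpha S=\alpha$. The entries of $\tilde x$ are independent for the same reason, so $S$ is invertible. ∎

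The next lemma exchanges one point of $Z_\alpha$ with one point of $Z_t$.

**Lemma 2.** *Let $\theta$ be transversal, and let $a=(s_a,z_a)\in Z_\alpha$ and $b=(s_b,z_b)\in Z_t$ with $z_a\neq z_b$. Put $v=v(a)$ and $u=u(b)$. Suppose $uv\ne0$, and let $\Pi=vu/(uv)$. Then*

$$
\theta^{ab}=\big(\alpha,\ D_0+(z_b-z_a)[\Pi,D_1],\ D_1,\ t\big)\tag{6}
$$

*has the same $P$ and $Q$ as $\theta$, and $Z_t(\theta^{ab})=(Z_t\setminus\{b\})\cup\{a\}$. Its pencil is $S(z)MS(z)^{-1}$, where*

$$
S(z)=I-\Pi+\frac{z-z_a}{z-z_b}\,\Pi .
$$

*Proof.* Write $D=D_0+zD_1$. The eigenvector equations give

$$
\Pi D(I-\Pi)=(z-z_b)\Pi D_1(I-\Pi),\qquad (I-\Pi)D\Pi=(z-z_a)(I-\Pi)D_1\Pi .
$$

Conjugation by $S(z)$ interchanges these two scalar factors and fixes the diagonal blocks. This yields the pencil of (6). Since $\alpha v=ut=0$, we have $\alpha S=\alpha$ and $St=t$. So $P$ and $Q$ are unchanged, while $x$ and $\xi$ become $Sx$ and $\xi S^{-1}$.

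Off the line $z=z_b$, the matrix $S$ is finite. It is invertible there except when $z=z_a$, where its kernel is spanned by $v$. For $c\in Z$ on the latter line, $x(c)$ is a null vector of $M(c)$, and it is a nonzero multiple of $v$ exactly when $c=a$. Thus the only change off $z=z_b$ is that $a$ joins $Z_t$. Symmetrically, the only change off $z=z_a$ is that $b$ joins $Z_\alpha$. ∎

### 3.2. The generic spectral curve

Let the coordinates of $\theta\in V(G)$ be indeterminates. Let $\Omega_0\subset\Omega_1\subset\Omega$ be algebraic closures of $\mathbb C(T)$, $\mathbb C(T,\alpha)$ and $\mathbb C(T,\alpha,t)$.

**Lemma 3.** *Let $G$ be admissible and $p\ge3$.*

*(a) The polynomial $Q$ is irreducible over $\Omega$. Both $\operatorname{adj}M$ and $v^+$ are nonzero everywhere on $\mathcal C$. Neither $u$ nor $v$ is confined to a hyperplane.*

*(b) The system $\theta$ is regular of rank $k$, and $P(s,0),Q(s,0)$ are coprime. Each point of $Z_\alpha$ is defined over $\Omega_1$ but not over $\Omega_0$. No point of $Z_t$ is defined over $\Omega_1$.*

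*(c) Every permutation of $Z_t$ is induced by an automorphism of $\Omega$ over $\Omega_1(t)$.*

*Proof.* (a) Let $\mathcal L$ be the space of matrices with the pattern of $G$ and free diagonal. For fixed $s$ and $z\ne0$, the map $T\mapsto M(s,z)$ is an affine bijection of $\mathcal L$. By (F), $Q$ is irreducible in $\mathbb C[s,z,z^{-1},T]$. Being monic in $s$, it is irreducible over $\mathbb C(T)$.

The components of $\mathcal C$ are therefore Galois conjugate, so all of them contain the rational point $(t_{11},0)$. This point is smooth, because $D_0$ has distinct eigenvalues. Hence there is only one component.

Let $\Sigma\subset\mathcal L$ be the set where the adjugate vanishes. For each coordinate $w$ of $\mathcal L$, write $\det=f_0+wf_1$ with $f_0,f_1$ free of $w$. Every edge lies on a cycle, so $f_1\ne0$, and $f_0,f_1$ are coprime by (F). Now $\Sigma\subset\{f_0=f_1=0\}$. The components of the latter set have codimension two and are invariant under translation in $w$. A component of $\Sigma$ of codimension at most two would thus be invariant under all translations, which is impossible.

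So $\Sigma$ has codimension at least three. As $(s,z)$ has only two coordinates, $M(s,z)$ avoids $\Sigma$ for generic $T$ and all $z\neq0$. It does so for $z=0$ as well, since $D_0$ has distinct eigenvalues.

It follows that $u$ and $v$ define morphisms $\mathcal C\to\mathbb P^{p-1}$. Their values at $z=0$ are eigenbases of $D_0$, so their images span. The matrices $D_0$ and $D_1$ have no common left or right eigenvector, because $Q$ has no linear factor. This excludes $v^+=0$, which would give $D_1v=0$. It also shows that $u:\mathcal C\to\mathbb P^{p-1}$ is injective.

(b) Since $v^+\ne0$, the function $\alpha v$ vanishes at no point defined over $\Omega_0$. Such points include the singular points and those with $z=0$. Its zeros are thus finite in number and defined over $\Omega_1$, and they are simple by (B). In the same way, the zeros of $ut$ are simple and none is defined over $\Omega_1$. Transversality and the coprimality at $z=0$ follow from (5).

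Giving suitable weights to the cycles that partition $E^+$, and weight zero to the other edges, shows that $A$ has distinct nonzero eigenvalues. The matrix $D_*$ has distinct eigenvalues because the diagonal of $T^{00}$ is free. Since $(t^+,t_*)$ is generic over $\Omega_0$, both pairs are cyclic.

(c) The map $u$ identifies $Z_t$ with the generic hyperplane section of the closure of $u(\mathcal C)$. Apply (U). ∎

### 3.3. Uniqueness

**Theorem 4.** *Let $G$ be admissible and let $\theta\in\Theta(G)$ be generic. Let $\tilde\theta\in\Theta(G)$ be any representation with the same law of $(Y,N)$.*

*(a) If $k<p$, then $\tilde\theta$ is similar to $\theta$, so their counting paths have the same law. Moreover, an identity*

$$g(P,Q)\,W=\Phi(P,Q)\tag{7}$$

*holds throughout $\Theta(G)$. Here $g$ and the entries of $\Phi$ are polynomials in the coefficients of $P$ and $Q$, and $g(P,Q)\neq0$ generically.*

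*(b) If $k=p$ and $G$ is not complete, then $\tilde\theta$ is a relabelling of $\theta$ or of its time reversal.*

*Proof.* In both cases $p\ge3$. We begin with the indeterminate system of Section 3.2. Let $\mathbb F$ be the field generated over $\mathbb C$ by the coefficients of $P$ and $Q$, and let $\Gamma=\operatorname{Aut}(\Omega/\mathbb F)$. For $\sigma\in\Gamma$, the system $\sigma\theta$ is regular. It has the same zero pattern and the same $P,Q$ as $\theta$, and $Z_t(\sigma\theta)=\sigma Z_t$.

*Step 1. No $\tau\in\Gamma$ fixes every eigenvalue of $D_0$ and acts on $Z$ as a transposition $(a\ b)$ with $a\in Z_\alpha$ and $b\in Z_t$.*

Suppose that $\tau$ does. By Lemma 3(b), the pair $(a,b)$ has transcendence degree two over $\Omega_0$. It is therefore a generic point of the irreducible surface $\mathcal C\times\mathcal C$. In particular, $z_a$ and $z_b$ are distinct and nonzero. Also $u(b)v(a)\ne0$, because $u(c)v(c)\neq0$ at a simple eigenvalue. Lemmas 1 and 2 show that $\tau\theta$ is similar to $\theta^{ab}$.

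Put $\varepsilon=z_a/z_b-1$, so that $S(0)=I+\varepsilon\Pi$. For $i\in E^+$, the vector $e_i$ is an eigenvector of both $D_0$ and $\tau D_0$ for the simple eigenvalue $t_{ii}$. The similarity must carry it to a multiple of $S(0)e_i$.

The quotient by $\ker D_1$ is given by the first $k$ coordinates, and $D_1$ induces $A$ on it. Hence $F=I+\varepsilon\Pi^{++}$ is invertible, and $F^{-1}AF$ is diagonally similar to $\tau A$.

Let $i,j\in E^+$ be such that $(i,j)$ is not an edge; this includes $i=j$. Then $A_{ij}=(F^{-1}AF)_{ij}=0$. Since $F^{-1}AF-A=\varepsilon F^{-1}[A,\Pi^{++}]$, we obtain

$$\big(F^{-1}[A,\Pi^{++}]\big)_{ij}=0.$$

The left side is a rational function on $\mathcal C\times\mathcal C$, defined over $\Omega_0$, so it vanishes identically. At a general diagonal point $(c,c)$ it is regular, $F=I$, and $\Pi$ is a nonzero multiple of $\operatorname{adj}M(c)$. Therefore $[A,(\operatorname{adj}M)^{++}]_{ij}$ vanishes on $\mathcal C$. Its degree in $s$ is less than $p$, so it is the zero polynomial in $(s,z,T)$.

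We now specialize this identity. Let $\gamma$ be a positive circulation on $G$, that is, a positive weighting of the edges with equal inflow and outflow at every vertex. One exists by strong connectivity. Let $\pi$ be any positive row vector. Put $t_{lm}=\gamma_{lm}/\pi_l$ for $l\ne m$, and choose the diagonal so that $Te=0$. Then $\pi T=0$, and $\operatorname{adj}M(0,1)$ is a nonzero multiple of $e\pi$. The identity becomes

$$
\frac1{\pi_i}\sum_{m\in E^+}\gamma_{im}=\frac1{\pi_j}\sum_{l\in E^+}\gamma_{lj}.\tag{8}
$$

There are three cases.

*Case 1: some pair $(i,j)$ of distinct counted states is not an edge.* The left sum in (8) is positive by admissibility. Varying $\pi_i$ gives a contradiction.

*Case 2: $G$ is complete on $E^+$, and some walk from $i\in E^+$ to $j\in E^+\setminus\{i\}$ has nonempty interior contained in $E^0$.* Close the walk with the edge $(j,i)$, and add a unit flow around it to $\gamma$. In (8) for the pair $(i,i)$, this changes the right side but not the left. This is again a contradiction.

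*Case 3: $G$ is complete on $E^+$, and there is no such walk.* Here $E^0\neq\emptyset$ by the hypotheses. Let $U_i$ be the set of uncounted states reachable from $i\in E^+$ through $E^0$. Every walk from $U_i$ re-enters $E^+$ at $i$. Thus the $U_i$ partition $E^0$, and no edges join different parts.

Choose a nonempty $U_i$ and an eigenvector $f^0$ of $T^{00}$ supported on it, defined over $\Omega_0$. It extends to an eigenvector $f$ of $D_0$ with $f^+=\kappa e_i$ for a scalar $\kappa$. So the eigenvectors $f$ and $e_i$ are linearly dependent modulo $\ker D_1$. The same holds for the eigenvectors with these eigenvalues in $\tau\theta$, and hence in $\theta^{ab}$. However, with $u=u(b)$ and $v=v(a)$,

$$
(S(0)e_i)^+\wedge(S(0)f)^+=\frac{\varepsilon}{uv}\,(u^0f^0)\;e_i\wedge v^+ .
$$

By Lemma 3(a) and the genericity of $a$ and $b$, we have $u^0f^0\neq0$, and all entries of $v$ are nonzero. As $k\ge2$, the right side is nonzero. This completes Step 1.

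*Step 2. For every $\sigma\in\Gamma$, the set $\sigma Z_t$ equals $Z_t$ or is disjoint from it.*

Otherwise $\sigma Z_t$ contains some $a\in Z_\alpha$ and some $b\in Z_t$. By Lemma 3(c), an automorphism $\rho$ over $\Omega_1(t)$ transposes $\sigma^{-1}a$ and $\sigma^{-1}b$ and fixes the rest of $Z_t$. It belongs to $\Gamma$, and it fixes each point of $Z_\alpha$ and each root of $Q(s,0)$. Since $\sigma$ permutes those roots, $\tau=\sigma\rho\sigma^{-1}$ contradicts Step 1.

*Step 3. Conclusion.*

If $\sigma Z_t=Z_t$, then Lemma 1 gives $\sigma W=W$. Otherwise

$$Z_t\subseteq\sigma Z_\alpha=Z_t\big((\sigma\theta)^\top\big),$$

so $(\sigma\theta)^\top$ is similar to $\theta$ and $\sigma W=W^\top$.

The second alternative is impossible when $k<p$. Indeed, $\alpha$ lies in the row space of $D_1$, so it would put the generic vector $t$ in the column space of $D_1$, which has dimension $k$.

The fixed field of $\Gamma$ is $\mathbb F$. In case (a), the entries of $W$ therefore lie in $\mathbb F$. Clearing denominators gives (7) as a polynomial identity on $V(G)$. Taking a homogeneous component in $\alpha$, we may assume that $g$ is homogeneous in $P$. By Section 2.3, $g(P,Q)$ is then generically nonzero on $\Theta(G)$. For generic $\theta$, any competitor has the same $P$ and $Q$, and hence the same $W$. It is similar to $\theta$ by (4).

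In case (b), the same argument applies to the entries of $W+W^\top$ and to all products of two entries of $W-W^\top$. It gives $\tilde W\in\{W,W^\top\}$. Thus $\tilde\theta$ is similar to $\theta$ or to its time reversal. The matrices $D_0$ are now diagonal with distinct entries, so the similarity has one nonzero entry in each row and column. It fixes $e$, so it is a permutation. ∎

For the unrestricted model, we can describe the remaining similarities exactly.

**Theorem 5.** *Let $2\le k<p$ and let $\theta\in\Theta$ be generic. Then $\tilde\theta\in\Theta$ gives the same law of $(Y,N)$ if and only if*

$$
\tilde\alpha=\alpha S^{-1},\qquad \tilde T=STS^{-1},\qquad S=\begin{pmatrix}S^+&0\\0&S^0\end{pmatrix},
$$

*where $S^+$ is a permutation matrix and $S^0$ is invertible with $S^0e=e$. For $k=p-1$, the process is therefore unique up to relabelling. The family of laws has dimension*

$$d=p^2+k-1-q(q-1)=2pk-k^2+p-1.$$

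*Proof.* Such an $S$ respects (1), which proves sufficiency. Conversely, Theorem 4 provides a similarity $S$. It preserves $\ker D_1=\ker\tilde D_1=\{w:w^+=0\}$. The vectors $S^{-1}e_i$, $i\le k$, are eigenvectors of $D_0$. Their upper parts form an invertible matrix $F$ such that $F^{-1}AF=\tilde A$ has zero diagonal.

We claim that, generically, every choice of $k$ eigenlines other than those of $e_1,\dots,e_k$ satisfies

$$
\operatorname{diag}\big(\operatorname{adj}(F)AF\big)\neq0.\tag{9}
$$

Fix $T_D$ and $T^{00}$ so that $D_0$ has distinct eigenvalues. The other $q$ eigenvectors have upper parts $(\mu I-T_D)^{-1}T^{+0}f^0$, where $(\mu,f^0)$ runs through the eigenpairs of $T^{00}$. As the complex matrix $T^{+0}$ varies, these are arbitrary vectors, independent of $A$.

If $e_m$ is omitted from the choice, we can thus order the columns and specialize to $F=I+e_le_m^\top$ with $l\neq m$. Then $(F^{-1}AF)_{mm}=t_{ml}$, which is not identically zero. This proves the claim.

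It follows that $S$ permutes the lines through $e_1,\dots,e_k$. Together with $Se=e$, this gives the stated form. Finally, $\Theta$ has dimension $p^2+k-1$. The matrices $S^0$ form a group of dimension $q(q-1)$, which acts freely because $K$ is invertible. ∎

### 3.4. Counting every state

The case omitted from Theorem 4 behaves differently.

**Theorem 6.** *Let $k=p\ge3$ and $\delta=p(p-1)/2$. Up to relabelling, the law of a generic $\theta\in\Theta$ has at most $\binom{2\delta}{\delta}$ representations in $\Theta$. For $\theta$ in a nonempty open subset of $\Theta$, it has at least $2^{\lceil\delta/2\rceil}$.*

*Proof.* Generically $A$ has distinct nonzero eigenvalues, and the highest homogeneous parts $\alpha\operatorname{adj}(sI-zA)t$ and $\det(sI-zA)$ of $P$ and $Q$ are coprime. Every system with these $P,Q$ is then regular of rank $p$, and $|Z|=2\delta$ by Bézout's theorem. By Lemma 1, non-similar systems have incomparable sets $Z_t$. Sperner's theorem gives the upper bound, since similarity means relabelling here.

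For the lower bound, choose a generic symmetric sub-intensity matrix $T$ and, independently, a generic positive vector $t$. Let $\alpha$ be the multiple of $t^\top$ with $H(0,1)=1$.

Symmetric matrices of corank at least two have codimension three. As in Lemma 3, $\operatorname{adj}M$ is therefore nowhere zero on $\mathcal C$. The zeros of $t^\top v$ are simple, and they avoid the finitely many points where $\partial_sQ=0$. Here $u$ is proportional to $v^\top$, so they are double zeros of $P$.

The highest parts of $P$ and $Q$ are again coprime, because a generic symmetric matrix with zero diagonal has distinct eigenvalues. Hence there are exactly $\delta$ zeros $c_1,\dots,c_\delta$, and complex conjugation permutes them. A diagonal similarity turns this system into an interior point $\theta_0$ of $\Theta$.

For any complex system $\theta$ near $\theta_0$, the curve near $c_i$ is a graph over $z$. On it, $\alpha v$ and $ut$ have simple zeros $a_i$ and $b_i$ near $c_i$, with $u(b_i)v(a_i)\neq0$. These points exhaust $Z$ by Bézout's theorem. The map $\theta\mapsto\theta^{a_ib_i}$ defined by (6) is continuous and fixes $\theta_0$.

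Now let $\theta\in\Theta$ be generic and close to $\theta_0$. Then $a_i\ne b_i$, so their $z$-coordinates differ. For $J\subseteq\{1,\dots,\delta\}$, perform the exchanges with $i\in J$ in turn. By Lemma 2, this gives a system $\theta_J$ near $\theta_0$, with the same $P,Q$ and with

$$Z_t(\theta_J)=\{a_i:i\in J\}\cup\{b_i:i\notin J\}.$$

These systems are pairwise non-similar.

Each $\theta_J$ is similar to a unique system near $\theta_0$ with $D_0$ diagonal and $t=-(D_0+D_1)e$. Suppose that $\{c_i:i\in J\}$ is closed under conjugation. Then Lemma 1 shows that $\theta_J$ is similar to its conjugate, so this normal form is real.

The diagonal entries of its $D_1$ are the derivatives at $z=0$ of the roots of $Q(\cdot,z)$. They vanish, as they do for $\theta$. Moreover $\alpha e=H(0,1)=1$, and the required inequalities hold by proximity to $\theta_0$. The normal form thus belongs to $\Theta$. There are at least $2^{\lceil\delta/2\rceil}$ such sets $J$. ∎

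### 3.5. Continuous rewards

An MPH$^*(\alpha,T,R)$ vector, with a nonnegative $p\times m$ reward matrix $R$ and unrestricted initial distribution, has Laplace transform $\alpha(\Delta(R\mathbf s)-T)^{-1}t$. Its law is unchanged by relabelling and by time reversal. It is also unchanged by a *time change*, which multiplies corresponding rows of $T$ and $R$ by positive constants. The following proof uses irreducibility in the manner of multidimensional phase retrieval (Hayes, 1982).

**Theorem 7.** *Let $p,m\ge3$. For generic $(\alpha,T,R)$, every MPH$^*$ representation of order $p$ with the same law is obtained from it by these three operations.*

*Proof.* The transform of the first marginal generically has $p$ poles. So the first reward column of any competitor is positive, and time changes make both first columns equal to $e$. Define $M=\Delta(R\mathbf s)-T$, and define $P,Q$ as before. Both representations have the same $P$ and $Q$.

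Set $s_4=\dots=s_m=0$. The polynomial $Q$ is irreducible over $\mathbb C(T,R)$ by (F). Its highest part $\prod_i(R\mathbf s)_i$ is a product of distinct linear forms defined over that field. Conjugate factors of $Q$ would have the same highest part, so $Q$ is absolutely irreducible.

Matrices of corank at least two have codimension four, so $\operatorname{adj}M$ generically vanishes nowhere on the surface $\{Q=0\}$. The argument of Lemma 3(b) then shows that, on the plane $s_3=0$, the system $(\alpha,T,-\Delta(Re_2),t)$ is regular of rank $p$.

The vectors $u$ along $s_2=s_3=0$ span, so all entries of $u$ are nonzero at a general point $c$ of the surface. If $u(c')$ is proportional to $u(c)$, then $u(c)\Delta(R(c-c'))=0$, which gives $c=c'$. The image of $u$ thus has dimension two. By (B), the curve $\{Q=0,\ x=0\}$ is irreducible.

At each point of this curve, $P=0$ and $\operatorname{adj}\tilde M$ has rank at most one, so $\tilde x=0$ or $\tilde\xi=0$. By irreducibility, one of these holds on the whole curve. Restrict to $s_3=0$ and apply Lemma 1 to the competitor or to its transpose.

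The resulting similarity intertwines diagonal matrices with distinct entries. After a time reversal if necessary, it also fixes $e$, so it is a permutation. Finally, the highest part of $Q$ in all $m$ variables determines the rows of $R$, and these are distinguished by their second entries. ∎

## 4. Application: insurance data

In the application of Bladt and Gardner, $N$ is the number of claims on a policy and $Y$ is their mean size. The total loss is therefore $NY$. Write

$$
h_n(s)=\mathbb E(\exp(-sY);N=n)=\alpha\big((sI-D_0)^{-1}D_1\big)^{n-1}(sI-D_0)^{-1}t .
$$

If $D_0$ has distinct eigenvalues $\mu_1,\dots,\mu_p$, then near $z=0$

$$
H(s,z)=\sum_{n\ge1}h_n(s)z^{n-1}=\sum_{j=1}^p\frac{\rho_j(z)}{s-\lambda_j(z)},\tag{10}
$$

where $\rho_j,\lambda_j$ are analytic and $\lambda_j(0)=\mu_j$. Under the hypotheses of Lemma 3, $\rho_j(0)\ne0$ generically.

### 4.1. Total losses

**Theorem 8.** *Let $G$ be admissible and $p\ge3$. For Lebesgue almost every $\theta\in\Theta(G)$, every representation of order $p$ with the same law of $NY$ has the same law of $(Y,N)$. Hence the uniqueness statements of Theorems 4 and 5 hold almost everywhere when only $NY$ is observed.*

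*Proof.* For almost every $\theta$, the polynomial $Q$ is irreducible, $A$ is invertible, all $\rho_j(0)$ are nonzero, and no ratio $\mu_i/\mu_j$ with $i\ne j$ is rational.

The Laplace transform of $NY$ is $L(s)=\sum_nh_n(ns)$. On a compact subset of $\mathbb C\setminus\{0\}$, its $n$th term is at most $(C/n)^n$ in modulus for large $n$. Thus $L$ is meromorphic there, for $\theta$ and for any competitor. The poles lie among the distinct points $\mu_j/n$, and each $\mu_j$ is a pole.

After renumbering, the competitor therefore has eigenvalues $\tilde\mu_j=m_j\mu_j$ with positive integers $m_j$. These also have no rational ratios.

Fix $j$, put $m=m_j$, and let $h_{j,n}$ be the principal part of $h_n$ at $\mu_j$. Comparing principal parts of $L$ gives $\tilde h_{j,n}=0$ unless $m$ divides $n$, and $\tilde h_{j,mn}(s)=h_{j,n}(s/m)$. Summing with (10) gives

$$
\frac{z\tilde\rho_j(z)}{s-\tilde\lambda_j(z)}=\frac{z^m\rho_j(z^m)}{s/m-\lambda_j(z^m)} .
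$$

So $\tilde\lambda_j(z)=m\lambda_j(z^m)$.

Since $Q$ is irreducible and $A$ is invertible, $\lambda_j$ continues analytically to a branch of linear growth at infinity. Continuing the identity produces an eigenvalue of $\tilde D_0+z\tilde D_1$ of order $|z|^m$. Hence $m=1$. This holds for every $j$, so $\tilde H=H$. ∎

### 4.2. Small claim counts

**Theorem 9.** *Let $2\le k<p$ and let $\theta\in\Theta$ be generic. Within $\Theta$, the functions $h_1,\dots,h_{k+1}$ determine the law of $(Y,N)$. If $p>k^2+1$, then $h_1,\dots,h_k$ do not.*

*Proof.* We have

$$
\sum_j\frac{\lambda_j'(0)}{s-\mu_j}=\operatorname{tr}\big((sI-D_0)^{-1}D_1\big).
$$

When $T^{00}$ is diagonal, the right side is

$$\sum_{i\in E^+,\,l\in E^0}\frac{t_{il}t_{li}}{(s-t_{ii})(s-t_{ll})},$$

which generically has $p$ poles. So all $\lambda_j'(0)$ are generically nonzero. By (10), $h_n$ then has a pole of order exactly $n$ at each $\mu_j$.

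Let $\tilde\theta$ have the same $h_1,\dots,h_{k+1}$. From $h_1$ we get $\tilde Q(s,0)=Q(s,0)$. Hence $Q-\tilde Q=\sum_{j=1}^kq_j(s)z^j$ with $\deg q_j<p$.

By Cramer's rule and $\alpha^0=0$, both numerators have degree less than $k$ in $z$. The coefficient of $z^k$ in $QH-\tilde Q\tilde H=P-\tilde P$ therefore gives

$$\sum_{j=1}^kq_j\,h_{k+1-j}=0.$$

Comparing pole orders, the first nonzero $q_j$ would vanish at all $p$ points $\mu_1,\dots,\mu_p$. This is impossible, so $\tilde Q=Q$. The lower coefficients then give $\tilde P=P$.

The functions $h_1,\dots,h_k$ depend only on the first $k$ Taylor coefficients of each $\rho_j$ and $\lambda_j$. So the map $\theta\mapsto(h_1,\dots,h_k)$ has rank at most $2pk$, which is less than $d$ when $p>k^2+1$. Its generic fibres then have dimension greater than $q(q-1)$. By Theorem 5 they contain representations with different laws. ∎

### 4.3. Estimation

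The following result requires no compactness restriction on the parameter space.

**Theorem 10.** *Let $2\le k<p$ and let $\theta_0$ be a generic interior point of $\Theta$. Let $\ell_\nu$ be the log-likelihood of $\nu$ independent copies of $(Y,N)$ drawn under $\theta_0$, and suppose that $\ell_\nu(\hat\theta)\ge\sup_\Theta\ell_\nu-o_P(1)$. After relabelling, the estimator of $(\alpha,T^{++},t^+)$ is consistent and asymptotically normal at rate $\sqrt\nu$. For $k=p-1$ this holds for all of $(\alpha,T)$. Moreover,*

$$2\big(\ell_\nu(\hat\theta)-\ell_\nu(\theta_0)\big)\Rightarrow\chi^2_d .$$

*Proof. Convergence of the law.* Yao (2002) proved that $y^{1-r}f(y)$ is nonincreasing for every phase-type density $f$ of order $r$. In particular $f(y)\le r/y$. By the state augmentation of Bladt and Gardner, the joint density $f_\theta(\cdot,n)$ is a multiple of a phase-type density of order at most $np$. Hence $y^{1-np}f_\theta(y,n)$ is nonincreasing. The marginal of $Y$ gives $f_\theta(y,n)\le p/y$.

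By Helly's theorem, the left-continuous sub-probability densities with these two properties form a compact set under local $L^1$ convergence. Evaluation at a point is upper semicontinuous on this set. The envelope $\log(p/Y)$ is integrable. So is $\log f_{\theta_0}(Y,N)$, because $Y$ and $N$ have finite means. Wald's consistency theorem (van der Vaart, 1998, Theorem 5.14) and Scheffé's lemma give $f_{\hat\theta}\to f_{\theta_0}$ in $L^1$, in probability.

*Convergence of the parameters.* At $H=H_{\theta_0}$, the linear equation $QH=P$ has a unique solution with $\deg P<p$, $\deg Q\le p$ and coefficient one for $s^p$ in $Q$. Finitely many points $(s_i,z_i)\in(0,1)^2$ already enforce this. So, for all laws of the model near the true one, $P$ and $Q$ are smooth functions of the values $H(s_i,z_i)$. By (7), so is the normal form (4).

Conjugating (4) by $K(\theta_0)$ gives a system that is similar to $\hat\theta$ and tends to $\theta_0$. Condition (9) is open. Hence, with probability tending to one, the counted states of $\hat\theta$ correspond to the eigenvectors near $e_1,\dots,e_k$.

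Take as a new basis these eigenvectors together with the spectral projections of $e_{k+1},\dots,e_p$ onto $\ker D_1$, rescaled so that $t=-Te$. This gives a representation near $\theta_0$ that differs from $\hat\theta$ as in Theorem 5. A further small change of basis $S^0$ moves it into a fixed $d$-dimensional submanifold $\mathcal S$ through $\theta_0$, transversal to the orbit. Thus $\hat\theta$ is equivalent to a consistent approximate maximizer in $\mathcal S$.

All these operations are smooth, so a point of $\mathcal S$ near $\theta_0$ is a smooth function of its values $H(s_i,z_i)$. A direction with zero score would leave those values fixed to first order. The Fisher information on $\mathcal S$ is therefore nonsingular.

*Regularity.* In the interior of $\Theta$,

$$f_\theta/f_{\theta_0}=\mathbb E_{\theta_0}\big(\exp\langle\eta(\theta),X\rangle\mid Y,N\big),$$

where $\eta$ is smooth, $\eta(\theta_0)=0$, and $X$ lists the initial state indicators, jump counts and occupation times. The vector $X$ has an exponential moment. For $|\eta|\le\epsilon$, Jensen's inequality bounds the ratio below by $\exp(-\epsilon\,\mathbb E(|X|\mid Y,N))$. Its first three derivatives are bounded by a multiple of $\mathbb E(\exp(2\epsilon|X|)\mid Y,N)$.

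For small $\epsilon$, the first three derivatives of $\log f_\theta$ thus have a square-integrable envelope. The classical normality and Wilks theorems now apply on $\mathcal S$ (van der Vaart, 1998, Chapters 5 and 16). The parameters named in the theorem are unaffected by $S^0$. ∎

### 4.4. Discussion

Bladt and Gardner select $p=4$ and $k=2$ for their motorcycle data, a model to which their count assigns $18$ parameters. Theorem 5 gives dimension $15$. At a generic parameter, the rates among the counted states and the mean times spent in them are identified. The total mean time in the two uncounted states is also identified, but its division between them is not. Their reported estimate lies on the boundary of $\Theta$, so the generic theorems do not certify that particular fit.

Our results compare representations of the same order. They give neither an efficient reconstruction algorithm nor a bound on its conditioning. Graphs that are not admissible are not treated, although for $k=1$ the counted visits are regeneration times, so $h_1$ and $h_2$ give the counting path law directly.

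## 5. Conclusion

Recording a visit count together with the absorption time changes what a phase-type model can identify. In the unrestricted model with at least two counted states and exactly one uncounted state, a generic joint law determines the whole Markov jump process up to relabelling. For almost all parameters, so does the law of the total loss. Further uncounted states add only a change of basis among themselves, whereas counting every state can leave exponentially many processes with the same law. Extending the classification to reducible graphs, such as Coxian ones, remains open.

## References

Arbarello, E., Cornalba, M., Griffiths, P. A., and Harris, J. (1985). *Geometry of Algebraic Curves, Volume I*. Springer.

Beauville, A. (1990). Jacobiennes des courbes spectrales et systèmes hamiltoniens complètement intégrables. *Acta Mathematica*, 164:211–235.

Bladt, M. and Gardner, C. B. (2022). Joint discrete and continuous matrix distribution modelling. arXiv:2207.01364.

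Brualdi, R. A. and Ryser, H. J. (1991). *Combinatorial Matrix Theory*. Cambridge University Press.

Bruderer, M., Contreras-Pulido, L. D., Thaller, M., Sironi, L., Obreschkow, D., and Plenio, M. B. (2014). Inverse counting statistics for stochastic and open quantum systems: the characteristic polynomial approach. *New Journal of Physics*, 16. arXiv:1311.2673.

Harris, J. (1979). Galois groups of enumerative problems. *Duke Mathematical Journal*, 46:685–724.

Hayes, M. H. (1982). The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 30:140–154.

Jouanolou, J.-P. (1983). *Théorèmes de Bertini et applications*. Birkhäuser.

Kulkarni, V. G. (1989). A new class of multivariate phase type distributions. *Operations Research*, 37:151–158.

Kuznetsov, V. and Vanhaecke, P. (2002). Bäcklund transformations for finite-dimensional integrable systems: a geometric approach. *Journal of Geometry and Physics*, 44:1–40.

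O'Cinneide, C. A. (1989). On non-uniqueness of representations of phase-type distributions. *Stochastic Models*, 5:247–259.

Peralta, O. (2026). Equivalence and separation for multivariate matrix-exponential and phase-type distribution classes. arXiv:2605.15395.

Radulescu, O., Grigoriev, D., Seiss, M., Douaihy, M., Lagha, M., and Bertrand, E. (2023). Identifying Markov chain models from time-to-event data: an algebraic approach. arXiv:2311.03593.

Rydén, T. (1996). On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. *Journal of Applied Probability*, 33:640–653.

Stegmann, P. and König, J. (2017). Inverse counting statistics based on generalized factorial cumulants. *New Journal of Physics*, 19. arXiv:1611.02043.

Telek, M. and Horváth, G. (2007). A minimal representation of Markov arrival processes and a moments matching method. *Performance Evaluation*, 64:1153–1168.

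van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vinnikov, V. (1989). Complete description of determinantal representations of smooth irreducible curves. *Linear Algebra and its Applications*, 125:103–140.

Yao, R. (2002). A proof of the steepest increase conjecture of a phase-type density. *Stochastic Models*, 18:1–6.
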